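\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DC}{\Delta_{\mathrm{MCAR}}}
\newcommand{\DA}{\Delta_{\mathrm{MAR}}}
\newcommand{\DN}{\Delta_{\mathrm{NSC}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Intersection of the No Self-Censoring and Missing at Random Models for Arbitrary Outcomes and Missingness Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Missing at random (MAR) and no self-censoring (NSC) are competing assumptions for the imputation of non-monotone missing data. Ren et al.\ (2023) proved that, for binary outcomes with all cell probabilities positive, a mechanism satisfying both is missing completely at random (MCAR). We strengthen this theorem in two ways. First, for discrete or continuous outcomes and with no positivity condition on the mechanism, we determine exactly the sets of missingness patterns for which it holds. There are two obstructions. One of them appears only without positivity, and it makes the theorem false for $K\geq3$ outcomes when the sole absent pattern is the one with every outcome missing. Second, we show that the Hellinger-type distance from a distribution to MCAR is at most $\{K/(\gamma\rho)\}^{1/2}$ times the sum of its distance to NSC and $1+\rho^{1/2}$ times its distance to MAR. Here $\gamma$ is the Poincar\'e constant of the outcomes and $\rho$ bounds the conditional missingness probabilities from below. The bound has the optimal order in $K$, $\gamma$ and $\rho$ jointly, and both coefficients are asymptotically exact. In particular, the two models can approach each other as $K$ grows while remaining far from MCAR.
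\end{abstract}

\section{Introduction}
When several outcomes are missing intermittently, the observed data do not determine how the missing values should be imputed, and an identifying assumption has to be chosen. The usual choice is missing at random (MAR) \citep{rubin1976}, although non-monotone MAR mechanisms are hard to motivate \citep{robins1997}. An alternative is the no self-censoring (NSC) model \citep{shpitser2016,sadinle2017,malinsky2022}, under which each outcome is independent of its own missingness indicator given all the remaining outcomes and indicators. Both models contain the missing completely at random (MCAR) mechanisms. An analyst who chooses between them needs to know whether they have anything else in common, and how far apart they are elsewhere.

The closest earlier result is Theorem 1 of \citet{ren2023}: for binary outcomes, an NSC mechanism that is also MAR must be MCAR. It shows that adding missingness indicators to an imputation model is not a harmless extension of MAR. Its proof works with a loglinear representation, and so takes every combination of outcomes and indicators to have positive probability. This excludes studies in which some patterns cannot occur, or can occur only for certain outcome values. The theorem is also qualitative. It says nothing about a mechanism that satisfies the two assumptions only approximately, or about the size of the error made by imputing under the wrong one.

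Several related questions have been studied. \citet{mealli2015} and \citet{bojinov2020} showed that MAR, together with conditional independence of the indicators given the outcomes, forces missingness to depend only on fully observed variables. NSC leaves the dependence among the indicators unrestricted. \citet{mathur2026} study MAR through graphical models of the mechanism. The consequences of absent patterns for identification are examined by \citet{tikka2024} and \citet{phung2025}, and the observable implications of MCAR by \citet{berrett2023}. \citet{morikawa2026}, building on \citet{kano2014}, describe when imputation under MAR preserves the marginal distribution of the outcomes. To our knowledge, the intersection of MAR and NSC has not been characterized when patterns are absent or positivity fails, and no quantitative form of the theorem of \citet{ren2023} has been given.

In this paper we settle both points. Theorem \ref{thm:char} gives two conditions on the set of patterns that together are necessary and sufficient for MAR and NSC to imply MCAR, whatever the type of the outcomes. Theorem \ref{thm:stab} replaces the implication by an inequality between the distances to the three models, and Theorems \ref{thm:bin} and \ref{thm:gauss} show that this inequality is sharp. The theorem of \citet{ren2023} is a special case of each of Theorems \ref{thm:char} and \ref{thm:stab}.

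Section 2 contains the characterization and the inequality. In Section 3 we construct binary and Gaussian mechanisms that establish sharpness. In Section 4 we apply the characterization to common study designs, and in Section 5 we discuss what the results do and do not imply for imputation.

\section{Methods}
Let $Y=(Y_1,\ldots,Y_K)$ be the outcomes, each taking values in a standard Borel space, and let $\mu$ be their distribution. Let $M_k=1$ if $Y_k$ is missing and $M_k=0$ otherwise. We identify $M$ with the set $\{k:M_k=1\}\subset[K]=\{1,\ldots,K\}$, so that $\emptyset$ is the complete-case pattern. We write $S+k$ and $S-k$ for adding and removing an element, and $y_{-S}$ for the coordinates outside $S$. A distribution $P$ of $(M,Y)$ is described by $\mu$ and the mechanism
$$
\pi_S(y)=P(M=S\mid Y=y).
$$
Its \emph{pattern set} is $\F=\{S:P(M=S)>0\}$, and patterns outside $\F$ are \emph{absent}. For $S\in\F$ the function $\pi_S$ may still vanish for some outcome values. Statements about functions of $y$ hold $\mu$-almost surely, and a function is \emph{free of $y_k$} if it is almost surely equal to a function of $y_{-k}$.

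\subsection{The No Self-Censoring Model under MAR}
The distribution $P$ is MCAR if every $\pi_S$ is constant, and MAR if every $\pi_S$ is a function of $y_{-S}$. It is NSC if $M_k\indep Y_k\mid M_{-k},Y_{-k}$ for all $k$. Equivalently, for every $k$ and $S\not\ni k$ there is a function $r$ with values in $[0,1]$, free of $y_k$, such that
\begin{equation}
(1-r)\,\pi_{S+k}=r\,\pi_S .
\label{eq:nsc}
\end{equation}
Here $r$ is the conditional probability that $Y_k$ is missing, given that the other missing outcomes are those in $S$. This description in terms of neighboring patterns also underlies the identification arguments of \citet{sadinle2017} and \citet{malinsky2022}. Under MAR it simplifies.

\begin{lemma}
\label{lem:edge}
A MAR distribution is NSC if and only if $\pi_S\,1\{\pi_{S+k}>0\}$ is free of $y_k$ for every $k$ and every $S\not\ni k$.
\end{lemma}

\begin{proof}
By MAR, $\pi_{S+k}$ is free of $y_k$. If (\ref{eq:nsc}) holds, then on $\{\pi_{S+k}>0\}$ we have $r>0$ and $\pi_S=\pi_{S+k}(1-r)/r$, which proves necessity. For the converse, put $r=\pi_{S+k}/(\pi_S+\pi_{S+k})$ on $\{\pi_{S+k}>0\}$ and $r=0$ elsewhere. This function is free of $y_k$ and satisfies (\ref{eq:nsc}).
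\end{proof}

If all $\pi_S$ are positive, the lemma shows at once that each $\pi_S$ is free of every coordinate. The difficulty in general is that $\pi_S$ may vary with $y_k$ wherever $\pi_{S+k}$ vanishes.

\subsection{Relationship between NSC and MAR for Arbitrary Patterns}
In this subsection we assume the following about the outcomes.
\begin{enumerate}
\item[(A)] The distribution $\mu$ has the same null sets as the product of its marginals, and no $Y_k$ is almost surely constant.
\end{enumerate}
This covers contingency tables without structural zeros and positive densities on product sets, including mixed data. By Fubini's theorem, a function that is free of $y_k$ for each $k\in T$ is then a function of $y_{-T}$.

Call $S\in\F$ \emph{$k$-exposed} if $k\notin S$ and $S+k$ is absent. The characterization involves two conditions on $\F$.
\begin{enumerate}
\item[(C1)] For each $k$, at most one pattern is $k$-exposed.
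\item[(C2)] There is no absent pattern $N$ with a three-element subset $A\subset N$ such that $N\setminus T\in\F$ for all seven nonempty sets $T\subset A$.
\end{enumerate}
In other words, (C2) forbids a three-dimensional face of the cube of patterns from lacking only its top vertex. Call $S\in\F$ \emph{inner} if $S-j\in\F$ for some $j\in S$. We first record how the two conditions restrict inner patterns.

\begin{lemma}
\label{lem:comb}
Suppose that (C1) and (C2) hold and that $S$ is inner. Then $S$ is $k$-exposed for at most one $k$. If $l\notin S$ and $S+l\in\F$, then $S+l$ is not $k$-exposed for any $k$.
\end{lemma}

\begin{proof}
Choose $j\in S$ with $S-j\in\F$. If $S$ is $k$-exposed, then $S-j$ is not, by (C1). So $S-j+k$ belongs to $\F$, and it is $j$-exposed because $S+k$ is absent. Two different values of $k$ would give two $j$-exposed patterns. This proves the first claim.

Now suppose that $S+l$ is $k$-exposed, and let $N=S+l+k$, which is absent. The patterns $N-k$, $N-k-l$ and $N-k-l-j$ are in $\F$. Only the first of them can be $k$-exposed, so $N-l$ and $N-l-j$ are in $\F$. Then $N-l$ is the only $l$-exposed pattern. Adding $l$ to $N-l-j$ and to $N-k-l-j$ therefore shows that $N-j$ and $N-k-j$ are in $\F$. This contradicts (C2) with $A=\{j,k,l\}$.
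\end{proof}

\begin{theorem}
\label{thm:char}
Let $\mu$ satisfy (A) and let $\F$ be any nonempty family of subsets of $[K]$. Consider the distributions with outcome distribution $\mu$ and pattern set $\F$ that are both MAR and NSC.
\begin{enumerate}
\item[(a)] All of them are MCAR if and only if (C1) and (C2) hold.
\item[(b)] All of those with $\pi_S>0$ almost surely for every $S\in\F$ are MCAR if and only if (C1) holds.
\end{enumerate}
If $\emptyset\in\F$, part (a) remains true when only mechanisms with $\pi_\emptyset$ bounded away from zero are considered.
\end{theorem}

\begin{proof}
We begin with sufficiency in (a). Assume (C1) and (C2), and let the mechanism be MAR and NSC.

\emph{Step 1: if $S$ is inner, then $\pi_S$ is a function of $y_k$ alone when $S$ is $k$-exposed, and is constant when $S$ is not exposed in any direction.} We use downward induction on $|S|$. Let $l\notin S$ with $S+l\in\F$. The pattern $S+l$ is inner, and by Lemma \ref{lem:comb} it is not exposed. By induction $\pi_{S+l}$ is constant, and the constant is positive because $S+l\in\F$. Lemma \ref{lem:edge} shows that $\pi_S$ is free of $y_l$. By MAR it is also free of $y_j$ for $j\in S$. The only coordinates left are those in which $S$ is exposed, and by Lemma \ref{lem:comb} there is at most one.

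\emph{Step 2: $\pi_S$ is constant for every inner $S$.} For each $j$ such that some inner pattern is $j$-exposed, that pattern is unique by (C1). Write its probability as $\phi_j(y_j)$ and put $G_j=\{\phi_j>0\}$, a set of positive marginal probability. For all other $j$, let $G_j$ be the whole range of $Y_j$.

Let $S$ be inner and $k$-exposed. By (A), the event $G=\{y_j\in G_j\text{ for all }j\neq k\}$ has positive probability. Consider $T\in\F$ with $T\neq S$. If $k\in T$, then $\pi_T$ is free of $y_k$ by MAR. If $k\notin T$, then $T+k\in\F$ by (C1), and $T+k$ is inner. By Step 1, $\pi_{T+k}$ is a positive constant or equals $\phi_j$ for some $j\neq k$, so it is positive on $G$. In both cases, using Lemma \ref{lem:edge} in the second, $\pi_T1_G$ is free of $y_k$. Hence
$$
\phi_k(y_k)\,1_G=1_G-\sum_{T\neq S}\pi_T1_G
$$
is free of $y_k$. Since $G$ involves only $y_{-k}$, (A) and Fubini's theorem show that $\phi_k$ is constant.

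\emph{Step 3: the mechanism is MCAR.} Fix $k$, and let $T\in\F$ not be $k$-exposed. Either $k\in T$, or $T+k$ is inner and so $\pi_{T+k}>0$ almost surely. By MAR or by Lemma \ref{lem:edge}, $\pi_T$ is free of $y_k$. At most one pattern remains, and its probability is also free of $y_k$ because the probabilities sum to one. As $k$ was arbitrary, every $\pi_T$ is constant.

Step 3 uses only (C1) and the positivity of $\pi_{T+k}$, so it also proves sufficiency in (b).

For necessity, let $x_j=x_j(y_j)$ be a nonconstant $\{0,1\}$-valued function for each $j$, and let $\epsilon=1/|\F|$. Suppose first that (C1) fails, so that two patterns $S\neq S'$ are $k$-exposed. Put
$$
\pi_S=\epsilon(1+x_k/2),\qquad \pi_{S'}=\epsilon(1-x_k/2),
$$
and $\pi_T=\epsilon$ for all other $T\in\F$. This mechanism is MAR and is not MCAR. It satisfies the criterion of Lemma \ref{lem:edge}, because the only nonconstant probabilities depend on $y_k$ alone and $\pi_{S+k}=\pi_{S'+k}=0$. Moreover $\pi_T\geq\epsilon/2$ on $\F$. So (C1) is necessary in both (a) and (b).

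Suppose next that (C2) fails for $N$ and $A$. Let $t=\sum_{j\in A}x_j$, and for distinct $i,j\in A$ put
\begin{equation}
\pi_{N-j}=2\epsilon x_j,\qquad \pi_{N-i-j}=\epsilon(1-x_i)(1-x_j),\qquad \pi_{N\setminus A}=\epsilon\,\psi(t),
\label{eq:cube}
\end{equation}
where $(\psi(0),\psi(1),\psi(2),\psi(3))=(4,4,3,1)$. Give every other pattern in $\F$ probability $\epsilon$. For $t=0,1,2,3$, the three probabilities of the first kind sum to $0,2\epsilon,4\epsilon,6\epsilon$, and the three of the second kind sum to $3\epsilon,\epsilon,0,0$. The seven probabilities in (\ref{eq:cube}) therefore always sum to $7\epsilon$, and we have defined a mechanism. By (A) its pattern set is $\F$. It is not MCAR, and it is MAR because $\pi_{N\setminus T}$ depends only on the coordinates in $T$.

It remains to check Lemma \ref{lem:edge}. The criterion is trivial for $k\notin A$. For $k\in A$ it is trivial for pairs $S,S+k$ outside the face $\{N\setminus T:T\subset A\}$, whose probabilities are constant. Within the face, write $A=\{i,j,k\}$. There are three cases.
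\begin{itemize}
\item If $S=N-k$, then $\pi_{S+k}=0$.
\item If $S=N-k-j$, then $\pi_{S+k}>0$ requires $x_j=1$, and then $\pi_S=0$. The case $S=N-k-i$ is the same.
\item If $S=N\setminus A$, then $\pi_{S+k}>0$ exactly when $x_i=x_j=0$. Then $t\leq1$, and $\pi_S=4\epsilon$ whatever the value of $x_k$.
\end{itemize}
So the mechanism is NSC. Finally, if $\emptyset\in\F$, then $\emptyset$ is either outside the face or equal to $N\setminus A$, and $\pi_\emptyset\geq\epsilon$ in both cases.
\end{proof}

The conditions hold whenever no pattern is exposed. This includes the case in which all $2^K$ patterns occur, and so contains the theorem of \citet{ren2023}. They also take a simple form when $\F$ contains the complete cases and all patterns with one missing outcome, as is required in the identification argument of \citet{malinsky2022}.

\begin{corollary}
\label{cor:loo}
Suppose that (A) holds and that $\F$ contains $\emptyset$ and all singletons. Then MAR and NSC imply MCAR if and only if the absent patterns are pairwise disjoint sets of size two. Under the positivity condition of Theorem \ref{thm:char}(b), they imply MCAR if and only if the absent patterns are pairwise disjoint.
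\end{corollary}

\begin{proof}
Disjointness clearly implies (C1). Conversely, assume (C1). If $N$ is an absent pattern that is minimal under inclusion, then $|N|\geq2$ and $N-k$ is $k$-exposed for every $k\in N$. Minimal absent patterns are therefore pairwise disjoint.

Suppose that some absent pattern is not minimal, and let $N'$ be a smallest such pattern. Choose a minimal absent $N\subset N'$ and $k\in N$. Then $N'-k$ is absent, since otherwise it would be a second $k$-exposed pattern. By the choice of $N'$, it is minimal. But it differs from $N$ and contains $N-k\neq\emptyset$, contradicting disjointness.

So all absent patterns are minimal and pairwise disjoint. Condition (C2) then fails exactly when one of them has at least three elements.
\end{proof}

Some condition on the outcomes is needed, and when all patterns occur we can give the exact one. For arbitrary $\mu$ and $\F=2^{[K]}$, MAR and NSC imply MCAR if and only if the constants are the only functions that are free of every $y_k$. If this condition holds, downward induction on $|S|$ with Lemma \ref{lem:edge} shows that each $\pi_S$ is a positive constant. If it fails, take a nonconstant $h$ that is free of every $y_k$ and has $|h|\leq1/2$. Then $\pi_\emptyset=2^{-K}(1+h)$, $\pi_{\{1\}}=2^{-K}(1-h)$ and $\pi_S=2^{-K}$ otherwise is a counterexample.

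\subsection{Sensitivity to Departures from NSC and MAR}
We now drop (A) and allow both assumptions to hold only approximately. For two distributions of $(M,Y)$, define
$$
\alpha(P,Q)=\int\sqrt{dP\,dQ},\qquad \Delta(P,Q)=\{1-\alpha(P,Q)^2\}^{1/2}.
$$
Thus $\Delta(P,Q)$ is the $L^2$ distance from $\sqrt{dP}$ to its nearest multiple of $\sqrt{dQ}$, namely $\alpha(P,Q)\sqrt{dQ}$. It lies between $H/\sqrt2$ and $H$, where $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance. Let $\DC(P)$, $\DA(P)$ and $\DN(P)$ be the infimum of $\Delta(P,Q)$ over all MCAR, MAR and NSC distributions $Q$, respectively. The competitor $Q$ may have any outcome distribution and any pattern set.

Two features of $P$ enter the bound. The first is the Poincar\'e constant of the outcomes, the largest $\gamma\leq1$ such that
\begin{equation}
\gamma\Var\{g(Y)\}\leq\sum_{k=1}^KE\Var\{g(Y)\mid Y_{-k}\}\quad\text{for all }g\in L^2(\mu).
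\label{eq:poincare}
\end{equation}
Equivalently, $\gamma/K$ is the spectral gap of the random-scan Gibbs sampler for $\mu$. It is positive for any finite table without structural zeros, and $\gamma=1$ for independent outcomes \citep{efron1981}. For a normal distribution with precision matrix $\Theta$ and $D=\operatorname{diag}(\Theta)$, $\gamma$ is the smallest eigenvalue of $D^{-1/2}\Theta D^{-1/2}$ \citep[Theorem 1]{amit1996}. The second feature measures the failure of positivity at a level $\rho\in(0,1]$:
$$
\eta_\rho=\sum_{k=1}^KP\{P(M_k=1\mid M_{-k},Y_{-k})<\rho\}.
$$

Put $f_S=\pi_S^{1/2}$, and let $f=(f_S)_S$, a vector of Euclidean norm $|f|=1$. Write $\bar f=Ef(Y)$ and $V=E|f-\bar f|^2=1-|\bar f|^2$. The next lemma relates $V$ to the distance from MCAR. Its lower bound is needed only in Section 3.

\begin{lemma}
\label{lem:V}
We have $\DC^2\leq V$. If $V\leq1/3$, then also $\DC^2\geq V-\Var(|f-\bar f|^2)$.
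\end{lemma}

\begin{proof}
The MCAR distribution with outcome distribution $\mu$ and pattern probabilities $\bar f_S^2/|\bar f|^2$ has affinity $|\bar f|$ with $P$. This gives the upper bound.

Consider any MCAR distribution, and let the unit vector $b$ contain the square roots of its pattern probabilities. By the Cauchy--Schwarz inequality, its squared affinity with $P$ is at most $E(b\cdot f)^2$. Let $\varphi$ be the angle between $b$ and $\bar f$, and let $\tau^2=\Var(\bar f\cdot f)/|\bar f|^2$. Splitting $b$ into components parallel and orthogonal to $\bar f$ gives
$$
E(b\cdot f)^2\leq(1-V)\cos^2\varphi+(\tau+V^{1/2}|\sin\varphi|)^2\leq1-V+2\tau^2,
$$
where we used $2V\leq1-V$. Since $2\bar f\cdot f=1+|\bar f|^2-|f-\bar f|^2$, we have $2\tau^2=\Var(|f-\bar f|^2)/\{2(1-V)\}\leq\Var(|f-\bar f|^2)$.
\end{proof}

\begin{theorem}
\label{thm:stab}
For every distribution $P$ of $(M,Y)$ with $\gamma>0$, and every $\rho\in(0,1]$,
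\begin{equation}
\DC\leq\left(\frac{K}{\gamma\rho}\right)^{1/2}\left\{\DN+(1+\rho^{1/2})\DA\right\}+\left(\frac{\eta_\rho}{\gamma}\right)^{1/2}.
\label{eq:stab}
\end{equation}
\end{theorem}

\begin{proof}
Let $Q$ be NSC and $R$ be MAR, and let $\nu$ be the average of the outcome distributions of $P$, $Q$ and $R$. Let $u_S^2$, $v_S^2$ and $w_S^2$ be the densities with respect to $\nu$ of the measures $P(M=S,Y\in\cdot)$, $Q(M=S,Y\in\cdot)$ and $R(M=S,Y\in\cdot)$, taking nonnegative roots. Put $u=(\sum_Su_S^2)^{1/2}$ and $w=(\sum_Sw_S^2)^{1/2}$, so that $u_S=f_Su$.

Fix $k$ and disintegrate $\nu$ with respect to $z=y_{-k}$. For each $z$, regard these functions as vectors in the Hilbert space $L^2\{\nu(dy_k\mid z)\}$, with norm $\|\cdot\|$. Define vectors $d$ and $e$ by
$$
d_S=\|u_S-\alpha(P,Q)v_S\|,\qquad e_S=\|u_S-\alpha(P,R)w_S\|.
$$
Integrating over the $\nu$-distribution of $z$, we have
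\begin{equation}
\int|d|^2=\Delta(P,Q)^2,\quad\int|e|^2=\Delta(P,R)^2,\quad\int\dist(u_S,\mathbb Ru)^2=E\Var(f_S\mid Y_{-k}).
\label{eq:int}
\end{equation}
The last identity holds because $\dist(u_S,\mathbb Ru)^2=\inf_c\|(f_S-c)u\|^2=\|u\|^2\Var(f_S\mid Y_{-k}=z)$.

We bound these distances for almost every $z$ with $u\neq0$; the other values of $z$ contribute nothing. By (\ref{eq:nsc}) for $Q$, for each $T\not\ni k$ the vectors $v_T$ and $v_{T+k}$ lie on a common line $L_T$ through the origin. By MAR for $R$, there is one line $L$ that contains $w$ and every $w_S$ with $k\in S$. Let $s(\cdot,\cdot)$ denote the sine of the angle between two lines, where a nonzero vector stands for the line it spans. It equals the operator norm of the difference of the two orthogonal projections, so it satisfies the triangle inequality. Also, $\|x\|\,s(x,L')=\dist(x,L')$ for any line $L'$.

Call a pair $\{T,T+k\}$ \emph{good} at $z$ if
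\begin{equation}
\|u_T\|^2+\|u_{T+k}\|^2\leq\rho^{-1}\|u_{T+k}\|^2.
\label{eq:good}
\end{equation}
Let $\mathcal G$ be the set of patterns $S$ that belong to a good pair and have $u_S\neq0$. For $S\in\mathcal G$ put $S^+=S\cup\{k\}$. Then $u_{S^+}\neq0$ and
\begin{equation}
s(u_S,u)\leq s(u_S,u_{S^+})+s(u_{S^+},L)+s(L,u).
\label{eq:three}
\end{equation}
We treat the three terms in turn.

The first vanishes if $k\in S$. If $k\notin S$, we pass through $L_S$ and use the Cauchy--Schwarz inequality and (\ref{eq:good}):
$$
\|u_S\|\,s(u_S,u_{S+k})\leq d_S+\frac{\|u_S\|}{\|u_{S+k}\|}\,d_{S+k}\leq\rho^{-1/2}(d_S^2+d_{S+k}^2)^{1/2}.
$$
The pairs are disjoint, so $\sum_{S\in\mathcal G}\|u_S\|^2s(u_S,u_{S^+})^2\leq|d|^2/\rho$.

For the second term, grouping patterns into pairs and using (\ref{eq:good}) gives
$$
\sum_{S\in\mathcal G}\|u_S\|^2s(u_{S^+},L)^2\leq\rho^{-1}\sum_{S\ni k}\dist(u_S,L)^2\leq|e|^2/\rho.
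$$

For the third term,
$$
\sum_{S\in\mathcal G}\|u_S\|^2s(L,u)^2\leq\dist(u,L)^2\leq\|u-\alpha(P,R)w\|^2\leq|e|^2.
$$
The last step is the reverse triangle inequality for the vectors $(u_S(y))_S$ and $\alpha(P,R)(w_S(y))_S$, applied at each $y$.

Multiplying (\ref{eq:three}) by $\|u_S\|$ and applying Minkowski's inequality, we obtain
\begin{equation}
\Big\{\sum_{S\in\mathcal G}\dist(u_S,\mathbb Ru)^2\Big\}^{1/2}\leq\rho^{-1/2}\{|d|+(1+\rho^{1/2})|e|\}.
\label{eq:fiber}
\end{equation}
For the remaining patterns we use $\dist(u_S,\mathbb Ru)\leq\|u_S\|$. The integral of $\sum_{S\notin\mathcal G}\|u_S\|^2$ is the $k$th term $\eta_{\rho,k}$ of $\eta_\rho$. By (\ref{eq:int}) and Minkowski's inequality,
$$
\Big\{\sum_SE\Var(f_S\mid Y_{-k})\Big\}^{1/2}\leq\rho^{-1/2}\{\Delta(P,Q)+(1+\rho^{1/2})\Delta(P,R)\}+\eta_{\rho,k}^{1/2}.
$$
Take the infimum over $Q$ and $R$, and then the Euclidean norm over $k$. By (\ref{eq:poincare}) and Lemma \ref{lem:V},
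$$
\gamma\DC^2\leq\gamma V\leq\sum_k\sum_SE\Var(f_S\mid Y_{-k}),
$$
and (\ref{eq:stab}) follows.
\end{proof}

For binary outcomes with positive cell probabilities, $\gamma>0$ and $\eta_\rho=0$ for small $\rho$. The theorem of \citet{ren2023} is then the case $\DN=\DA=0$. If only one of these distances vanishes, we obtain a lower bound on the error of any imputation made under the other model.

\begin{corollary}
\label{cor:imp}
Suppose that $\gamma>0$ and $\eta_\rho=0$. If $P$ is MAR, then every NSC distribution $Q$ satisfies $\Delta(P,Q)^2\geq(\gamma\rho/K)\DC(P)^2$. If $P$ is NSC, then every MAR distribution $R$ satisfies $\Delta(P,R)^2\geq\{\gamma\rho/(4K)\}\DC(P)^2$.
\end{corollary}

\begin{proof}
Set $\DA=0$ or $\DN=0$ in (\ref{eq:stab}), and use $1+\rho^{1/2}\leq2$.
\end{proof}

Exposed patterns always contribute to $\eta_\rho$. Under (C1) and uniform positivity this remainder can be removed, so Theorem \ref{thm:char}(b) also has a quantitative form.

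\begin{corollary}
\label{cor:C1}
Suppose that $\gamma>0$, that $\F$ satisfies (C1), and that $\pi_S\geq\rho$ for every $S\in\F$. Then $\DC\leq\rho^{-1}(2K/\gamma)^{1/2}(\DN+2\DA)$.
\end{corollary}

\begin{proof}
Fix $k$. Every pair that does not contain a $k$-exposed pattern is good. Let $W$ be the sum of $E\Var(f_S\mid Y_{-k})$ over the patterns that are not $k$-exposed. By (\ref{eq:int}) and (\ref{eq:fiber}), $W\leq\rho^{-1}(\DN+2\DA)^2$.

If $S_0$ is the $k$-exposed pattern, let $\tilde f$ be the vector of the other components of $f$. From $f_{S_0}^2+|\tilde f|^2=1$ and $f_{S_0}\geq\rho^{1/2}$ we get
$$
|f_{S_0}(y)-f_{S_0}(y')|\leq\rho^{-1/2}|\tilde f(y)-\tilde f(y')|.
$$
Applying this to two conditionally independent copies of $Y$ given $Y_{-k}$ yields $E\Var(f_{S_0}\mid Y_{-k})\leq W/\rho$. The sum over all patterns is thus at most $2W/\rho$, and we conclude as in Theorem \ref{thm:stab}.
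\end{proof}

\section{Asymptotic Studies}
In this section we show that the factor $K/(\gamma\rho)$ cannot be improved. Two settings are considered, both based on the following construction.

Let $K\geq3$ and $n=K-1$. Describe a pattern by the set $O\subset[n]$ of outcomes observed among the first $n$, together with the sign $\sigma=2M_K-1$. For a number $\rho'\in(0,1/2)$, define positive weights by
$$
\frac{\omega_0}{\omega_0+\omega_1}=\rho',\qquad\omega_2=2^{-n}\omega_1,\qquad\omega_0+n\omega_1+(2^n-n-1)\omega_2=1.
$$
Then $n\omega_1\leq1\leq(n+2)\omega_1$, so $1/2\leq n\omega_1\leq1$. Let $h_k=h_k(y_k)$, $k\leq n$, be bounded functions with mean zero, and let $\theta>0$ satisfy $|\theta h_k|\leq1/2$. Define
\begin{equation}
\pi_{\emptyset,\sigma}=\frac{\omega_0}2,\qquad\pi_{\{k\},\sigma}=\frac{\omega_1}2(1+\sigma\theta h_k),\qquad\pi_{O,\sigma}=\frac{\omega_2}2\quad(|O|\geq2).
\label{eq:P}
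\end{equation}
This is a MAR mechanism: when exactly one of the first $n$ outcomes is observed, its value affects whether $Y_K$ is observed. Let $P$ be the resulting distribution. Next, put $q_{O,\sigma}=\pi_{O,\sigma}$ for $O\neq\emptyset$, and
\begin{equation}
q_{\emptyset,\sigma}=\frac{\omega_0}2\prod_{k=1}^n(1+\sigma\theta h_k).
\label{eq:Q}
\end{equation}
No $q_{O,\sigma}$ depends on $y_K$. For $k\in O$, the ratio $q_{O-k,\sigma}/q_{O,\sigma}$ is free of $y_k$, as one sees by taking $|O|=1$, $|O|=2$ and $|O|>2$ in turn. By (\ref{eq:nsc}), any distribution whose mechanism is proportional to $q$ at each $y$ is NSC. Thus changing only two patterns, of total probability $\omega_0$, turns a MAR mechanism into an NSC mechanism.

\subsection{Results for Binary Outcomes}
The factor $K/\rho$ is needed already in the setting of \citet{ren2023}, and at a fixed distance from MCAR.

\begin{theorem}
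\label{thm:bin}
Let $K\geq3$ and $0<\rho\leq1/4$. For binary outcomes there are a MAR distribution $P$ with $\gamma=1$ and $\eta_\rho=0$, and an NSC distribution $Q$, such that
$$
\DC(P)^2\geq\frac1{30},\qquad\Delta(P,Q)^2\leq\frac{4\rho}K.
$$
All cell probabilities of $P$ and $Q$ are positive, and the two induce the same distribution of the observed data.
\end{theorem}

\begin{proof}
Let the $Y_k$ be independent and uniform on $\{-1,1\}$, and take $h_k=y_k$, $\theta=1/2$ and $\rho'=\rho$. Under $P$, the probability $P(M_K=1\mid M_{-K},Y_{-K})$ is at least $1/4$. For $k\leq n$, the probability $P(M_k=1\mid M_{-k},Y_{-k})$ equals $\rho$ if the other $n-1$ outcomes among the first $n$ are all missing. It is at least $2/3$ if exactly one of them is observed, and equals $1/2$ otherwise. Hence $\eta_\rho=0$.

Let $Q$ assign mass $q_{O,\sigma}(y)\mu(y)$ to each cell. The product in (\ref{eq:Q}) averages to one over $y_1,\ldots,y_n$, which are all missing when $O=\emptyset$. So $Q$ is a probability distribution and has the same observed-data distribution as $P$. The two agree outside the event $O=\emptyset$. Therefore $\alpha(P,Q)\geq1-\omega_0$, and
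$$
\Delta(P,Q)^2\leq2\omega_0=\frac{2\rho\,\omega_1}{1-\rho}\leq\frac{8\rho}{3n}\leq\frac{4\rho}K.
$$

Each of the $2n$ nonconstant components of $f$ takes two equally likely values, and its squared deviation from its mean is always $(\omega_1/2)(2-\sqrt3)/4$. So $|f-\bar f|^2$ is the constant $V=n\omega_1(2-\sqrt3)/4<1/3$. Lemma \ref{lem:V} gives $\DC(P)^2=V\geq(2-\sqrt3)/8>1/30$.
\end{proof}

\subsection{Results for Gaussian Outcomes}
Dependence among the outcomes produces the factor $1/\gamma$ as well, and gives the leading constant.

\begin{theorem}
\label{thm:gauss}
Let $K\geq3$, $0<\rho\leq1/4$ and $0<\gamma<1$, and put
$$
C=(1-\rho)(1-\gamma)\frac{K-2}{\gamma\rho}.
$$
There are a MAR distribution $P$ and an NSC distribution $Q$, neither of them MCAR, such that
$$
\DC(P)^2\geq C\,\DN(P)^2,\qquad\DC(Q)^2\geq C\,\DA(Q)^2.
$$
Both have $\eta_\rho=0$, and they share a normal outcome distribution with Poincar\'e constant $\gamma$.
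\end{theorem}

\begin{proof}
Put $\beta=1/\gamma-1$. Let $(Y_1,\ldots,Y_n)$ be centered normal with precision matrix $I+\beta\mathbf 1\mathbf 1^\top$, and let $Y_K$ be an independent standard normal variable. The normalized precision matrix has eigenvalues $1/(1+\beta)$, $(1+n\beta)/(1+\beta)$ and $1$. By the result of \citet{amit1996} quoted in Section 2.3, the Poincar\'e constant is $\gamma$. The covariance matrix of the first $n$ outcomes is $I-\beta\mathbf 1\mathbf 1^\top/(1+n\beta)$, and so
$$
\frac{\sum_{k\leq n}EY_k^2}{E(\sum_{k\leq n}Y_k)^2}=1+(n-1)\beta.
$$
Note that $\{(1-\rho)/\rho\}\{1+(n-1)\beta\}>C$. Let $h_k$ be $y_k$ clipped to a symmetric interval. By dominated convergence, we can choose this interval so large, and $\rho'>\rho$ so close to $\rho$, that
\begin{equation}
\omega_1\sum_{k\leq n}Eh_k^2>C\,\omega_0\,E\Big(\sum_{k\leq n}h_k\Big)^2.
\label{eq:ratio}
\end{equation}

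Let $P$ have mechanism (\ref{eq:P}), and let $Q$ have the same outcome distribution and mechanism $q/\sum_{O,\sigma}q_{O,\sigma}$. We now let $\theta\to0$ with everything else fixed. All remainders below are uniform in $y$, because the $h_k$ are bounded. Under both distributions, the conditional probabilities in the definition of $\eta_\rho$ converge uniformly to $\rho'$, $\omega_1/(\omega_1+\omega_2)$ or $1/2$. All three exceed $\rho$, so $\eta_\rho=0$ for small $\theta$.

The terms linear in $\theta$ cancel on summing over $\sigma$, so $\sum_{O,\sigma}q_{O,\sigma}=1+O(\theta^2)$. The square roots of the two mechanisms therefore differ by $O(\theta^2)$ on every pattern in which one of the first $n$ outcomes is observed. On each of the other two patterns they differ by $(\omega_0/2)^{1/2}\sigma\theta\sum_kh_k/2+O(\theta^2)$. Since $\Delta\leq H$,
$$
\Delta(P,Q)^2\leq\frac{\theta^2}4\,\omega_0\,E\Big(\sum_{k\leq n}h_k\Big)^2+O(\theta^3).
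$$
For each of $P$ and $Q$ we have $|f-\bar f|^2=O(\theta^2)$, so Lemma \ref{lem:V} gives $\DC^2=V+O(\theta^4)$. Keeping only the contributions to $V$ from the patterns $(\{k\},\sigma)$, we find
$$
\min\{\DC(P)^2,\DC(Q)^2\}\geq\frac{\theta^2}4\,\omega_1\sum_{k\leq n}Eh_k^2+O(\theta^3).
$$
By (\ref{eq:ratio}), this exceeds $C\Delta(P,Q)^2$ for small $\theta$. Both $\DN(P)$ and $\DA(Q)$ are at most $\Delta(P,Q)$, which completes the proof.
\end{proof}

As $K\to\infty$ and $\gamma,\rho\to0$, the ratio of $C$ to $K/(\gamma\rho)$ tends to one. Neither coefficient in (\ref{eq:stab}) can therefore be multiplied by a fixed constant smaller than one.

The order is also correct away from this limit. For every $K\geq3$, $\rho\leq1/4$ and $\gamma\in(0,1]$, some MAR distribution that is not MCAR, with $\eta_\rho=0$ and Poincar\'e constant at least $\gamma$, satisfies
$$
\DC^2\geq\frac{K}{240\,\gamma\rho}\,\DN^2 .
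$$
This follows from Theorem \ref{thm:gauss} when $\gamma\leq1/2$, since then $C\geq K/(8\gamma\rho)$, and from Theorem \ref{thm:bin} when $\gamma>1/2$.

\section{Application}
Conditions (C1) and (C2) involve only the list of possible patterns, so they can be checked from a study design. Table \ref{tab:designs} gives the result for several designs with $K\geq3$ visits, such as the six monthly assessments in the trial analyzed by \citet{ren2023}.

\begin{table}[htbp]
\centering
\caption{Whether MAR and NSC imply MCAR, for $K\geq3$ outcomes satisfying (A). Positivity means that $\pi_S>0$ almost surely for every $S\in\F$.}
\vspace{.1in}
\begin{tabular}{l|cc}
\hline
Patterns that occur & In general & Under positivity\\
\hline
All patterns & Yes & Yes\\
All except the complete-case pattern & Yes & Yes\\
All except one pattern with two visits missed & Yes & Yes\\
All except the pattern with every visit missed & No & Yes\\
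At most $m$ visits missed, $1\leq m\leq K-2$ & No & No\\
All monotone dropout patterns & No & No\\
\hline
\end{tabular}
\label{tab:designs}
\end{table}

In the first two rows no pattern is exposed. The next three follow from Corollary \ref{cor:loo}. In the last row, both $\emptyset$ and $\{K\}$ are $1$-exposed.

The fourth row is of particular interest, because many data sets contain no subject with every outcome missing. For such a pattern set, (\ref{eq:cube}) gives a mechanism that is MAR and NSC but not MCAR. It has a complete-case probability bounded away from zero and gives positive probability to every pattern with one missing outcome. These two standard conditions for inference under NSC are therefore not enough for the conclusion of \citet{ren2023}.

\section{Discussion}
Whether MAR and NSC overlap only in MCAR is decided, under (A), by the pattern set alone, and the answer is the same for binary, categorical and continuous outcomes. Theorem \ref{thm:stab} shows how much separation between the models is guaranteed. For fixed $\gamma$ and $\rho$, the guaranteed squared separation is of order $1/K$ times the squared distance from MCAR. In Theorem \ref{thm:bin} the true mechanism stays a fixed distance from MCAR, yet imputing from the NSC distribution with the same observed data is exactly correct for all but a fraction at most $2\rho/K$ of subjects. Exact incompatibility of the two assumptions therefore does not by itself imply a large imputation error when there are many outcomes.

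Our results concern the joint distribution of $(M,Y)$, and they do not imply that every marginal parameter is biased under the wrong model. For example, let $Y_1$ and $Y_2$ be independent, and let $M_1$ be a fair coin independent of $Y$. Let $Y_2$ be missing with a nonconstant probability $b(Y_1)\in(0,1)$, regardless of $M_1$. This mechanism is NSC. Replacing $b(Y_1)$ by its mean when $M_1=1$ gives a MAR mechanism with the same observed-data distribution and the same distribution of $Y$, and neither mechanism is MCAR. This is an instance of the condition studied by \citet{kano2014} and \citet{morikawa2026}.

Two questions remain open. We have treated structural zeros in the outcome distribution exactly only when all patterns occur, and a characterization for arbitrary pairs $(\mu,\F)$ would have to combine the two kinds of zeros. Also, the sharpness results of Section 3 apply to Theorem \ref{thm:stab}. We do not know whether the dependence on $\rho$ in Corollary \ref{cor:C1} is optimal.

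\begin{thebibliography}{99}

\bibitem[Amit(1996)]{amit1996}
Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. \emph{Annals of Statistics} 24, 122--140.

\bibitem[Berrett and Samworth(2023)]{berrett2023}
Berrett, T. B. and R. J. Samworth (2023). Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility. \emph{Annals of Statistics} 51. arXiv:2205.08627.

\bibitem[Bojinov et al.(2020)]{bojinov2020}
Bojinov, I., N. S. Pillai, and D. B. Rubin (2020). Diagnosing missing always at random in multivariate data. \emph{Biometrika} 107, 246--253.

\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[Kano(2014)]{kano2014}
Kano, Y. (2014). As cited in Morikawa et al.\ (2026), Sections 1--3.

\bibitem[Malinsky et al.(2022)]{malinsky2022}
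Malinsky, D., I. Shpitser, and E. J. Tchetgen Tchetgen (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. \emph{Journal of the American Statistical Association} 117, 1415--1423.

\bibitem[Mathur et al.(2026)]{mathur2026}
Mathur, M. B., W. Zhang, S. Seaman, R. Bhattacharya, and I. Shpitser (2026). A mechanistic characterization of missingness at random. arXiv:2611.22022.

\bibitem[Mealli and Rubin(2015)]{mealli2015}
Mealli, F. and D. B. Rubin (2015). Clarifying missing at random and related definitions, and implications when coupled with exchangeability. \emph{Biometrika} 102, 995--1000.

\bibitem[Morikawa et al.(2026)]{morikawa2026}
Morikawa, K., Y. Kano, and S. Sugasawa (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

\bibitem[Phung et al.(2025)]{phung2025}
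Phung, T., K. Reese, I. Shpitser, and R. Bhattacharya (2025). Recursive equations for imputation of missing not at random data with sparse pattern support. arXiv:2507.16107.

\bibitem[Ren et al.(2023)]{ren2023}
Ren, B., S. R. Lipsitz, R. D. Weiss, and G. M. Fitzmaurice (2023). Multiple imputation for non-monotone missing not at random binary data using the no self-censoring model. arXiv:2302.12894.

\bibitem[Robins and Gill(1997)]{robins1997}
Robins, J. M. and R. D. Gill (1997). Non-response models for the analysis of non-monotone ignorable missing data. \emph{Statistics in Medicine} 16, 39--56.

\bibitem[Rubin(1976)]{rubin1976}
Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.

\bibitem[Sadinle and Reiter(2017)]{sadinle2017}
Sadinle, M. and J. P. Reiter (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. \emph{Biometrika} 104, 207--220.

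\bibitem[Shpitser(2016)]{shpitser2016}
Shpitser, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. \emph{Advances in Neural Information Processing Systems} 29.

\bibitem[Tikka and Karvanen(2024)]{tikka2024}
Tikka, S. and J. Karvanen (2024). Monotone missing data: a blessing and a curse. arXiv:2411.03848.

\end{thebibliography}

\end{document}
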